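# Sample Complexity for 1-bit Support Recovery Without Tree Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gupta, Nowak and Recht proved that $O(d\log D)$ noisy 1-bit measurements determine the support of a $d$-sparse vector in $\mathbb{R}^D$, even when $d$ is unknown and the dynamic range is arbitrary. We give a short proof of both their passive and their adaptive bound, with smaller constants. One correlation test serves for both. Its only adaptive parameter is chosen by taking measurements twice and counting how often the answers agree.**

## I. Introduction

Recovering a sparse support from the signs of noisy inner products is a basic problem in feature selection and quantized compressed sensing. Gupta, Nowak and Recht [1] bounded its sample complexity for a passive and an adaptive algorithm. The adaptive bound is the harder one. Its proof builds a test for whether a set of coordinates meets the support, and then analyzes a backtracking random walk on a search tree, following Feige et al. [2]. Haupt and Baraniuk [3] later obtained $O(d\log D)$ measurements with their Sign-Sketch procedure, which uses sparse random matrices of the kind found in sketching [4]. That scheme is non-adaptive and must be sized using a bound on $d$, whereas the algorithm of [1] finds its own stopping point.

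In this paper we prove the full result of [1], at every signal to noise ratio and with $d$ unknown, without the test or the search. The key observation is that strong components can hide a weak one only by also overwhelming the noise, and that this can be seen directly. If two measurements with the same sensing vector often disagree, then the noise still affects the sign, and so does every nonzero component being probed.

We first analyze correlation thresholding by an exact Gaussian identity, which gives the passive bound. We then thin out the sensing vectors until repeated measurements often disagree, and apply the same analysis to obtain the adaptive bound.

Several ingredients are borrowed. The correlation statistic is standard [5], [6]. Random buckets come from [4], and their use for 1-bit support recovery from [3], which is the closest earlier work. Tuning the density of random pools in a preliminary phase is familiar from group testing [7]. Our contribution is the agreement rule and its link to the correlation test, Lemma 2.

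## II. Main Results

Let $D\ge2$ and fix $\alpha\in\mathbb{R}^D$ with $d\ge1$ nonzero entries. A measurement with sensing vector $\mathbf{x}$ returns

$$c(\mathbf{x})=\operatorname{sgn}(\langle\alpha,\mathbf{x}\rangle+n),$$

where $n\sim N(0,1)$ is drawn afresh each time, even if $\mathbf{x}$ is repeated. We call $\mathbf{x}$ *Gaussian on* $S\subseteq\{1,\dots,D\}$ if its entries are independent $N(0,1)$ variables on $S$ and zero elsewhere. As in [1], only such vectors are used.

Let $\alpha_{\min}$ be the smallest nonzero $|\alpha_j|$, let $Q(u)=\mathbb{P}(n>u)$, and set

$$K=\frac{\max_j|\alpha_j|}{\alpha_{\min}},\qquad \mathrm{SNR}=\alpha_{\min}^2,\qquad \tau=\frac12-Q\big(\sqrt{\mathrm{SNR}}/70\big).$$

Logarithms are natural and $0<\delta<1$.

**Theorem.**

*(a) A rule that depends only on $m$, $D$ and $\delta$ recovers the support of $\alpha$ with probability at least $1-\delta$ from*

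$$m\ge18\,(K^2d+\mathrm{SNR}^{-1})\log(D/\delta)\tag{1}$$

*measurements with independent standard Gaussian sensing vectors.*

*(b) An adaptive algorithm that is given only $D$, $\delta$ and $\mathrm{SNR}$ will, with probability at least $1-\delta$, stop and return the support of $\alpha$ after at most*

$$\frac{516\,d}{\tau^2}\log\frac D\delta\tag{2}$$

*measurements. Its expected number of measurements is at most $774\,d\,\tau^{-2}\log(D/\delta)$.*

The bounds of [1] are (1) and (2) with the constants $2\pi^2$ and $1536$. We prove (a) in Section III and (b) in Section IV.

Two classical facts are used. The first is Hoeffding's inequality [8]: an average of $r$ independent $\pm1$ variables exceeds its mean by $\epsilon$ or more with probability at most $e^{-r\epsilon^2/2}$, and likewise for deviations below the mean. The second is that a square contains its inscribed disc. For independent standard normal $n,n'$ and $u\ge0$, this gives

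$$2Q(u)\le\mathbb{P}\big(\max(|n|,|n'|)>u\big)\le\mathbb{P}(n^2+n'^2>u^2)=e^{-u^2/2}.\tag{3}$$

## III. Passive Algorithm

The algorithm has a number of buckets $B$, a number of rounds $r$ and a confidence parameter $\ell>0$. In each round, place every coordinate independently in a uniformly random bucket. Measure each bucket once, using a fresh vector that is Gaussian on it. Coordinate $j$ receives the score $c(\mathbf{x})x_j$, where $\mathbf{x}$ is the vector used for its bucket. After $r$ independent rounds, accept $j$ if its average score $l_j$ satisfies

$$|l_j|>\lambda:=\sqrt{2\ell/r}.$$

This takes $Br$ measurements.

Let $S$ be a random set containing each coordinate independently with probability $1/B$. The bucket of $j$ has the law of $S\cup\{j\}$. Define

$$\sigma_T=\Big(1+\sum_{i\in T}\alpha_i^2\Big)^{1/2},\qquad \rho_j=\mathbb{E}\left[\frac{|\alpha_j|}{\sigma_{S\cup\{j\}}}\right].$$

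**Lemma 1.** *If $r\ge18\ell/\rho_j^2$ for every $j$ in the support, then the algorithm returns the support with probability at least $1-De^{-\ell}$.*

*Proof:* We show that each $j$ is misclassified with probability at most $e^{-r\lambda^2/2}=e^{-\ell}$.

If $\alpha_j=0$, then $x_j$ is independent of $c(\mathbf{x})$. Hence $l_j\sim N(0,1/r)$, and (3) gives the claim.

Otherwise, by symmetry, take $\alpha_j>0$. The hypothesis says that $3\lambda\le\rho_j\le1$. Condition on the bucket $T$ of $j$, and put $v=\langle\alpha,\mathbf{x}\rangle+n\sim N(0,\sigma_T^2)$. Then

$$\mathbb{E}\,e^{-\lambda c(\mathbf{x})x_j}=2\,\mathbb{E}\big[e^{-\lambda x_j}\mathbf{1}_{v>0}\big]=e^{\lambda^2/2}\cdot2Q(\lambda\alpha_j/\sigma_T).\tag{4}$$

The first equality holds because negating $(\mathbf{x},n)$ preserves the score. The second holds because the weight $e^{-\lambda x_j-\lambda^2/2}$ shifts the mean of $x_j$ to $-\lambda$, and hence that of $v$ to $-\lambda\alpha_j$. (Formula (4) is the moment generating function of the skew-normal law [9].)

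On $[0,1]$ we have $2Q(u)\le1-2u/3$, since $Q$ is convex there, $2Q(0)=1$ and $2Q(1)<1/3$. Averaging (4) over $T$ therefore gives

$$\mathbb{E}\,e^{-\lambda c(\mathbf{x})x_j}\le e^{\lambda^2/2}\big(1-\tfrac23\lambda\rho_j\big)\le e^{\lambda^2/2}(1-2\lambda^2)\le e^{-3\lambda^2/2}.$$

By Markov's inequality, $\mathbb{P}(l_j\le\lambda)\le e^{r\lambda^2}e^{-3r\lambda^2/2}=e^{-\ell}$. ∎

For part (a), take $B=1$, $r=m$ and $\ell=\log(D/\delta)$. The sensing vectors are then standard Gaussian, and for $j$ in the support

$$\rho_j^{-2}=(1+\|\alpha\|_2^2)/\alpha_j^2\le K^2d+\mathrm{SNR}^{-1}.$$

Thus (1) implies the hypothesis of Lemma 1, which proves (a).

## IV. Adaptive Algorithm

The factor $K^2$ above comes from the other components in the bucket of $j$. For general $B$ we have $\sigma_{S\cup\{j\}}^2\le(1+\alpha_j^2)\,\sigma_S^2$, so every $j$ in the support satisfies

$$\rho_j\ge(1+\mathrm{SNR}^{-1})^{-1/2}\;\mathbb{E}[1/\sigma_S].\tag{5}$$

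It therefore suffices to find $B=O(d)$ with $\mathbb{E}[1/\sigma_S]\ge1/2$, and then to run the passive algorithm once.

### A. Repeated Measurements

A *trial with parameter $B$* draws $S$ as in Section III, draws $\mathbf{x}$ Gaussian on $S$, and measures twice with this $\mathbf{x}$. Its outcome is the product $yy'$ of the two answers. Write $a(B)=\mathbb{E}[yy']$.

**Lemma 2.** $\;1-\mathbb{E}[1/\sigma_S]\le a(B)\le d/B.$

*Proof:* Put $u=|\langle\alpha,\mathbf{x}\rangle|$. Given $\mathbf{x}$, the two answers are independent, with a common mean of magnitude $\mathbb{P}(|n|\le u)$. Hence

$$\mathbb{E}[yy'\mid\mathbf{x}]=\mathbb{P}\big(\max(|n|,|n'|)\le u\,\big|\,\mathbf{x}\big).$$

This is zero unless $S$ meets the support, which happens with probability at most $d/B$. That proves the upper bound.

By (3), the same quantity is at least $1-e^{-u^2/2}$. Given $S$, we have $\langle\alpha,\mathbf{x}\rangle\sim N(0,\sigma_S^2-1)$, so $\mathbb{E}[e^{-u^2/2}\mid S]=1/\sigma_S$. That proves the lower bound. ∎

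### B. Choosing the Number of Buckets

> **Adaptive Algorithm**
>
> **initialize:** $\ell=\log(2D/\delta)$ and $r=\lceil128(1+\mathrm{SNR}^{-1})\ell\rceil$.
>
> 1. For $s=1,2,\dots$, run $r$ independent trials with parameter $4s$. Stop as soon as their average is at most $3/8$, or when $s=D$.
> 2. With the final $s$, run the passive algorithm on fresh measurements, using $B=4s$, $r$ and $\ell$. Return its output.

*Proof of part (b):* Lemma 2 gives $a(4d)\le1/4$. Say that step 1 *errs* if it stops at some $s<d$ with $a(4s)>1/2$, or if it continues past $s=d$. Each of these at most $d$ events requires an average of $r$ trials to deviate from its mean by at least $1/8$ in a specified direction. By Hoeffding's inequality, each has probability at most $e^{-r/128}\le e^{-\ell}$. So step 1 errs with probability at most $de^{-\ell}\le\delta/2$.

If it does not err, then $s\le d$ and $a(4s)\le1/2$. Lemma 2 now gives $\mathbb{E}[1/\sigma_S]\ge1/2$, and (5) gives

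$$18\ell/\rho_j^2\le72(1+\mathrm{SNR}^{-1})\ell\le r$$

throughout the support. By Lemma 1, step 2 then fails with conditional probability at most $De^{-\ell}=\delta/2$. Thus, with probability at least $1-\delta$, the output is correct and $s\le d$.

The two steps use $2rs+4rs=6rs$ measurements. Since $\tau\le\min(1/2,\sqrt{\mathrm{SNR}}/70)$, we have $1+\mathrm{SNR}^{-1}\le1/(3\tau^2)$. Also $1\le\ell\le2\log(D/\delta)$. Therefore

$$6r\le6\cdot129\,(1+\mathrm{SNR}^{-1})\,\ell\le516\,\tau^{-2}\log(D/\delta),$$

which gives (2) when $s\le d$. Finally, $s\le D$ always and $\mathbb{P}(s>d)\le e^{-\ell}$. Hence $\mathbb{E}[s]\le d+\delta/2\le3d/2$, which gives the bound in expectation. ∎

## V. Discussion

In [1] the passive and adaptive bounds have separate proofs. The adaptive proof needs an anti-concentration estimate, a test at each node of the tree, a case analysis of the drift of the walk, a bound on the length of the walk, and a new search for each component. Here Lemma 2 and one use of Hoeffding's inequality replace all of these, by reducing the adaptive bound to the passive lemma. The algorithm never has to decide whether a weak component remains undiscovered. It only estimates an agreement rate to within $1/8$, an accuracy that does not depend on the SNR.

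As in [1], the guarantees hold for each fixed $\alpha$. Our algorithms differ from theirs, and we make no new claim about their tree search. Any positive lower bound on the SNR can replace its true value, in both the algorithm and (2).

Adaptivity is used only because $d$ is unknown. If $d$ is known, take $B=2d$, for which Lemma 2 gives $\mathbb{E}[1/\sigma_S]\ge1/2$. By (5) and Lemma 1, $2d\lceil72(1+\mathrm{SNR}^{-1})\log(D/\delta)\rceil$ non-adaptive measurements then suffice at any dynamic range. This special case is a Gaussian counterpart of the Sign-Sketch result [3].
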